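# Linear independent component analysis in Wasserstein space beyond the almost isometric case

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much metric distortion spectral independent component analysis (ICA) in Wasserstein space can tolerate. Li, Moosmüller and Wang showed that the eigenvectors of the Wasserstein graph Laplacian are close to their Euclidean counterparts when the distortion $\eta$ of the squared distances is small. We sharpen their bound and then remove the need for a small $\eta$: up to an explicit threshold, the error is controlled by local averages of the distortion. If the distortion comes from a variation in shape that is independent of the sources, the error decays like $N^{-1/2}$ in the sample size whenever $\eta<2h\log((2-\lambda)/\lambda)$, where $h$ is the kernel width and $\lambda$ is the eigenvalue. This threshold is sharp. As a consequence, bounded sources of unit variance with distinct eigenvalues can be recovered for every $\eta<4$, and no method based on the distances alone can improve the constant $4$.

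## 1 Introduction

Independent component analysis (ICA) seeks to reconstruct independent sources from observations of their mixture. Singer [15] showed that, for an orthogonal mixture, the sources can be read off from the first eigenvectors of a graph Laplacian. The reason is that the limiting operator separates over the factors of a product space, see also [18].

Li, Moosmüller and Wang [13] extended this method to data consisting of probability measures. In their model a source vector $\omega$ generates a measure $\mathcal E(\omega)$, and
$$\big|W_2^2(\mathcal E(\omega),\mathcal E(\omega'))-\|\omega-\omega'\|^2\big|\le\eta\quad\text{for all }\omega,\omega'. \tag{1}$$
Their main theorem bounds the angle between the $j$-th eigenvectors of the Wasserstein and the Euclidean graph Laplacian. For small $\eta/h$ the bound is of order $r_D^{3/2}\eta/(h\delta_j)$, where $h$ is the kernel width, $\delta_j$ is the eigenvalue gap and $r_D$ is the ratio of the extreme degrees. They observe recovery in experiments where this bound is vacuous, and they leave its improvement open [13, Remarks 3 and 6]. Their later paper [17] concerns nonlinear mixing.

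Sharper estimates for small perturbations are available from relative perturbation theory [2, 5, 12]. For Laplacians on metric measure spaces, stability was proved by Burago, Ivanov and Kurylev [3] and by Divol [6] under geometric hypotheses. Ageev and Aizenbud [1] treat arbitrary bounded noise on a manifold. In all these results, the distortion must be small compared with the scale of the kernel for the error to be small. Larger perturbations have been handled for high-dimensional noise [7, 10] and for noise that is independent across edges [11]. A variation in the shape of the measures is in general of neither kind.

We make three contributions.

1. We prove a deterministic eigenvector bound (Theorem 1). Its first part improves [13, Theorem 1] by the methods of relative perturbation theory. Its second part, which is the main new result, allows large distortions and measures them in a weak seminorm.
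2. We deduce a finite-sample bound for random shapes (Theorem 2) and the exact threshold for consistency (Theorem 3). The shapes need only have bounded diameter. No compactness, dimension or doubling condition is imposed on them.
3. We obtain recovery of the sources themselves for every fixed $\eta<4$ (Corollary 1).

The idea of measuring a residual in a dual energy norm is taken from García Trillos, Li and Venkatraman [8] and from [6]. A small residual shows that a Euclidean eigenvector is an approximate eigenvector of the Wasserstein Laplacian. It does not prevent a large distortion from creating new low eigenvalues. The main step of our proof excludes these, up to the optimal level.

Section 2 fixes the notation, and Section 3 contains the results. The examples in Section 4 establish their sharpness. The perturbation estimates are proved in the Appendix.

## 2 Preliminaries

### 2.1 The graph Laplacian in linear ICA

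Let $\omega_1,\dots,\omega_N\in\mathbb R^n$ be instances of a source vector $S=(S_1,\dots,S_n)$. An orthogonal mixing matrix $A$ preserves distances, so the weights and the normalized graph Laplacian of the points $A\omega_i$ are
$$W_{il}=e^{-\|\omega_i-\omega_l\|^2/2h},\qquad D=\operatorname{diag}\Big(\sum_lW_{il}\Big),\qquad M=D^{-1}W,\qquad L=I-M .$$
The matrix $L$ is self-adjoint for $\langle f,g\rangle_D=f^TDg$. Since $W$ is positive semidefinite with positive entries, the eigenvalues satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le1$. We fix a $D$-orthonormal eigenbasis $\phi_1,\dots,\phi_N$ and put $V_m=\operatorname{span}(\phi_1,\dots,\phi_m)$. We use the two quadratic forms
$$q_\pm(f)=\tfrac12\sum_{i,l}W_{il}(f_i\pm f_l)^2,\qquad q_-(f)=\langle f,Lf\rangle_D,\qquad q_-(f)+q_+(f)=2\|f\|_D^2. \tag{2}$$

Angles are taken between lines. We write $\angle$ for the Euclidean angle and $\angle_D$ for the angle with respect to $\langle\cdot,\cdot\rangle_D$. Let $D_{\min},D_{\max}$ be the extreme degrees and $r_D=D_{\max}/D_{\min}$. The formula $\sin\angle(f,g)=\min_t\|f-tg\|/\|f\|$ gives
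$$r_D^{-1/2}\sin\angle_D\le\sin\angle\le r_D^{1/2}\sin\angle_D. \tag{3}$$

Corollary 1 uses the consistency theorem of von Luxburg, Belkin and Bousquet [16] in the following form. Let $h$ be fixed, let the $\omega_i$ be independent copies of a bounded vector $S$, and set
$$Pf(x)=\frac{\mathbb E[e^{-\|x-S\|^2/2h}f(S)]}{d(x)},\qquad d(x)=\mathbb E\,e^{-\|x-S\|^2/2h}. \tag{4}$$
The operator $P$ is compact and positive semidefinite for the inner product $\mathbb E[d(S)f(S)g(S)]$. Almost surely, for each fixed $k$, the number $1-\lambda_k$ converges to the $k$-th largest eigenvalue of $P$, the list being padded with zeros if necessary. If this eigenvalue is positive and simple with eigenfunction $\psi$, then $\angle(\phi_k,(\psi(\omega_i))_i)\to0$.

### 2.2 The Wasserstein distance

For probability measures with finite second moments, $W_2^2(\beta,\beta')$ is the minimum of $\int\|x-y\|^2d\pi$ over all couplings $\pi$ of $\beta$ and $\beta'$. We need the following standard facts [14]. The squared distance is invariant under orthogonal push-forwards and additive over product measures. If $\xi,\xi'$ have means $b,b'$, and $\xi^\omega$ denotes the translate of $\xi$ by $\omega$, then
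$$W_2^2(\xi^\omega,\xi'^{\,\omega'})=\|\omega-\omega'\|^2+W_2^2(\xi,\xi')+2\langle\omega-\omega',b-b'\rangle. \tag{5}$$
For Gaussians on $\mathbb R^n$,
$$W_2^2\big(\mathcal N(\omega,\sigma^2I),\mathcal N(\omega',\sigma'^2I)\big)=\|\omega-\omega'\|^2+n(\sigma-\sigma')^2. \tag{6}$$

## 3 Linear ICA in Wasserstein space under large distortion

Let $\beta_1,\dots,\beta_N$ be the observed measures, and let $L_{W_2}$ be the normalized graph Laplacian with weights $e^{-W_2^2(\beta_i,\beta_l)/2h}$. Suppose that the distortions
$$\zeta_{il}=W_2^2(\beta_i,\beta_l)-\|\omega_i-\omega_l\|^2$$
lie in an interval $[\zeta_-,\zeta_+]$, and define
$$\kappa=e^{(\zeta_+-\zeta_-)/2h},\qquad K_{il}=e^{(\zeta_+-\zeta_{il})/2h}\in[1,\kappa].$$
In the setting of [13], where $\beta_i=A_\sharp\mathcal E(\omega_i)$ and (1) holds, we can take $\kappa=e^{\eta/h}$.

A common factor in the weights does not affect $L_{W_2}$. Hence $L_{W_2}=I-\tilde D^{-1}\tilde W$, where $\tilde W_{il}=K_{il}W_{il}$ and $\tilde D$ is the degree matrix of $\tilde W$. We denote the eigenvalues by $\tilde\lambda_1\le\dots\le\tilde\lambda_N$, and $\tilde\phi_j$ is any eigenvector for $\tilde\lambda_j$. The forms $\tilde q_\pm$ built from $\tilde W$ satisfy
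$$q_\pm\le\tilde q_\pm\le\kappa q_\pm,\qquad \|f\|_D^2\le\|f\|_{\tilde D}^2\le\kappa\|f\|_D^2. \tag{7}$$

From now on we fix $2\le j\le N-1$ and assume, as in [13], that
$$\delta_j=\min\{\lambda_j-\lambda_{j-1},\lambda_{j+1}-\lambda_j\}>0 .$$
Note that $\delta_j\le\lambda_j$. Put $\|f\|_*^2=q_-(f)+\lambda_j\|f\|_D^2$. For a real $N\times N$ matrix $G$ and $m\ge j$, define
$$\mathcal R_G(f,u)=\sum_{i,l}G_{il}W_{il}\,f_i\,\big((Mu)_i-u_l\big),\qquad \rho_m(G)=\max_{0\ne f\in\mathbb R^N,\ 0\ne u\in V_m}\frac{|\mathcal R_G(f,u)|}{\|f\|_*\|u\|_*}.$$
Then $\rho_m$ is a seminorm, is nondecreasing in $m$, and vanishes on matrices whose rows are constant. It depends on $G$ only through weighted row sums against the first $m$ eigenvectors, so it can be small when the entries of $G$ vary widely. Summing over $l$ shows that
$$\mathcal R_K(f,u)=\langle f,(L_{W_2}-L)u\rangle_{\tilde D}. \tag{8}$$

**Theorem 1** *In the setting above, the following hold.*

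*(a) For every $\kappa$,*
$$\sin\angle_D(\phi_j,\tilde\phi_j)\le(\kappa-1)\Big(1+\frac{2\lambda_j}{\delta_j}\Big). \tag{9}$$

*(b) Let $j\le m\le N-1$, and put*
$$\gamma_m=\frac{2\lambda_{m+1}}{\lambda_{m+1}+\kappa(2-\lambda_{m+1})},\qquad\Delta_m=\min\{\delta_j,\gamma_m-\lambda_j\}.$$
*If $\gamma_m>\lambda_j$, then*
$$\sin\angle_D(\phi_j,\tilde\phi_j)\le\frac{9\lambda_j}{\Delta_m}\,\rho_m(K). \tag{10}$$

*Both bounds hold for the Euclidean angle after multiplication by $r_D^{1/2}$.*

*Proof* (a) We may assume that $\kappa-1\le\delta_j/(2\lambda_j+\delta_j)$, since otherwise the bound exceeds $1$. By (7) and the min-max principle, $\lambda_k/\kappa\le\tilde\lambda_k\le\kappa\lambda_k$ for all $k$. Hence
$$\tilde\lambda_{j-1}\le\lambda_j-\delta_j/2,\qquad\tilde\lambda_{j+1}\ge\lambda_j+\delta_j/2 .$$
Lemma 1, applied to the matrix with entries $K_{il}-(\kappa+1)/2$, gives $\rho_j(K)\le(\kappa-1)/2$. Lemma 2 with $g=\delta_j/2$ now yields (9).

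(b) Write $\rho=\rho_m(K)$ and $\Delta=\Delta_m\le\lambda_j$. We may assume that $\rho\le\Delta/(9\lambda_j)$. Proposition 1 gives
$$\tilde\lambda_{j+1}-\lambda_j\ge(1-2\rho)(2\lambda_j+\Delta)-2\lambda_j\ge\Delta-6\rho\lambda_j\ge\Delta/3,$$
$$\lambda_j-\tilde\lambda_{j-1}\ge2\lambda_j-\frac{2\lambda_j-\Delta}{1-\rho}=\frac{\Delta-2\rho\lambda_j}{1-\rho}\ge\Delta/3 .$$
By Lemma 2 with $g=\Delta/3$, the sine is at most $\rho(1+6\lambda_j/\Delta)\le7\rho\lambda_j/\Delta$.

The last assertion follows from (3). ∎

*Remark 1* Part (a) implies [13, Theorem 1] for $2\le j\le N-1$. That theorem has the form $\cos\angle(\phi_j,\tilde\phi_j)\ge1-B$. Inserting its constants, with $y=e^{\eta/4h}$ and $\kappa=y^4$, we find
$$B\ge\frac{4r_D}{\delta_j^2}\Big((y^4-y)r_D+(y-1)r_D^{1/2}\Big)^2\ge\frac{4r_D(\kappa-1)^2}{\delta_j^2}\max\Big\{r_D,\frac9{16}r_D^2\Big\}.$$
Since $1-\cos\le\sin^2$ on $[0,\pi/2]$ and $2\lambda_j+\delta_j\le\min\{2,3\lambda_j\}$, part (a) gives
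$$1-\cos\angle(\phi_j,\tilde\phi_j)\le\min\Big\{\frac1{r_D},\frac{4\lambda_j^2}{r_D^2}\Big\}\,B .$$

*Remark 2* The min-max comparison used in (a) keeps $\tilde\lambda_{j+1}$ above $\lambda_j$ only for $\kappa<\lambda_{j+1}/\lambda_j$. The hypothesis of (b) is equivalent to
$$\kappa<\frac{\lambda_{m+1}}{2-\lambda_{m+1}}\cdot\frac{2-\lambda_j}{\lambda_j}.$$
This condition does not involve the gap $\delta_j$, and $m$ can be chosen freely.

We next estimate $\rho_m(K)$ for randomly generated measures. The points $\omega_i$ are regarded as fixed. Let $\xi_1,\dots,\xi_N$ be independent random elements of an arbitrary measurable space, which we call *shapes*. Let $c$ be a symmetric measurable function, and assume that almost surely
$$\big|W_2^2(\beta_i,\beta_l)-\|\omega_i-\omega_l\|^2-c(\xi_i,\xi_l)\big|\le\eta_0\ \text{ for all }i,l,\qquad0\le c\le\eta. \tag{11}$$
The case $c=0$ is the almost isometric setting of [13]. The law of $\xi_i$ may depend on $\omega_i$. We assume that all these laws lie within total variation distance $\alpha\in[0,1]$ of a single law $\nu$. If $\alpha=\eta_0=0$, we speak of *independent shapes of size $\eta$*.

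*Example 1* Let the $\xi_i$ be centered measures from a family of squared $W_2$-diameter at most $\eta$, and let $\beta_i=A_\sharp\xi_i^{\omega_i}$. By (5), condition (11) holds with $c=W_2^2$ and $\eta_0=0$. This covers Gaussians with random covariances. If the means of the $\xi_i$ only have norm at most $b$, we can take $\eta_0=4b\max_{i,l}\|\omega_i-\omega_l\|$.

The sources need not be encoded in the means. Condition (11) also holds for an orthogonal push-forward of the measures $\mathcal E(\omega_i)\otimes\xi_i$, where $\mathcal E$ is any map satisfying (1) with constant $\eta_0$.

**Theorem 2** *Assume (11), and put $\kappa=e^{(\eta+2\eta_0)/2h}$ and $\theta=e^{\eta_0/2h}(e^{\eta/2h}-1)$. If $j\le m\le N-1$ and $\gamma_m>\lambda_j$, then*
$$\Big(\mathbb E\sin^2\angle_D(\phi_j,\tilde\phi_j)\Big)^{1/2}\le\frac9{\Delta_m}\left[\theta\sqrt{2\lambda_j}\left(\sqrt{\frac m{D_{\min}}}+\alpha\right)+\frac{\kappa\eta_0}{2h}\sqrt{\lambda_j\lambda_m}\right]. \tag{12}$$

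*Proof* Take $\zeta_-=-\eta_0$ and $\zeta_+=\eta+\eta_0$, and let $k=e^{(\zeta_+-c)/2h}$. The values of $k$ lie in a subinterval of $[1,\kappa]$ of length $\theta$. Put $\bar k(\xi)=\int k(\xi,\cdot)\,d\nu$ and decompose
$$K_{il}=\bar k(\xi_i)+G_{il}+H_{il}+Z_{il}.$$
Here $G_{il}=K_{il}-k(\xi_i,\xi_l)$. We set $H_{ii}=0$ and $H_{il}=\mathbb E[k(\xi_i,\xi_l)\mid\xi_i]-\bar k(\xi_i)$ for $l\ne i$, and $Z$ is the remainder. Then
$$|G_{il}|\le\kappa\eta_0/2h,\qquad|H_{il}|\le\theta\alpha,\qquad|Z_{il}|\le\theta .$$
The first term has constant rows and does not contribute to $\rho_m(K)$. Since $G$ is symmetric, Lemma 1 gives $\rho_m(G)\le\frac{\kappa\eta_0}{2h}\sqrt{\lambda_m/\lambda_j}$.

For $u\in V_m$, put $v_{il}=(Mu)_i-u_l$. Expanding the square and using $1-(1-\lambda)^2\le2\lambda$, we get
$$\sum_{i,l}W_{il}v_{il}^2=\|u\|_D^2-\|Mu\|_D^2\le2q_-(u)\le2\|u\|_*^2. \tag{13}$$
By the Cauchy–Schwarz inequality, $|\mathcal R_H(f,u)|\le\sqrt2\,\theta\alpha\|f\|_D\|u\|_*$. Therefore $\rho_m(H)\le\theta\alpha\sqrt{2/\lambda_j}$.

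Finally, $\mathcal R_Z(f,u)=f^Tz(u)$, where $z_i(u)=\sum_lZ_{il}W_{il}v_{il}$. Given $\xi_i$, the entry $Z_{ii}$ is constant, and the entries $Z_{il}$ with $l\ne i$ are independent and centered. Since $W_{il}\le1$, (13) implies
$$\mathbb E\|z(u)\|^2\le\theta^2\sum_{i,l}W_{il}^2v_{il}^2\le2\theta^2\|u\|_*^2 .$$
The vectors $\phi_p/\|\phi_p\|_*$ with $p\le m$ form an orthonormal basis of $(V_m,\|\cdot\|_*)$, and $\|f\|^2\le\|f\|_*^2/(\lambda_jD_{\min})$. Bounding the operator norm of the linear map $z$ by its Hilbert–Schmidt norm gives
$$\mathbb E\rho_m(Z)^2\le\frac{2m\theta^2}{\lambda_jD_{\min}}. \tag{14}$$
Inserting the three estimates into (10) proves (12). ∎

For independent shapes, only the term containing $D_{\min}$ remains. This leads to an exact threshold.

**Theorem 3** *Fix $h$, $R$ and $j\ge2$. For each $N$, let $\omega_1,\dots,\omega_N$ be points of norm at most $R$, and suppose that $\lambda_j\to\lambda$ and $\liminf\delta_j>0$ as $N\to\infty$. Put*
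$$\eta_*=2h\log\frac{2-\lambda}{\lambda}.$$

*(a) If $\eta<\eta_*$, then for independent shapes of size $\eta$,*
$$\mathbb E\sin^2\angle(\phi_j,\tilde\phi_j)\le C/N .$$
*The constant $C$ does not depend on the space of shapes, on $\nu$, or on $c$.*

*(b) If $\eta>\eta_*$, there are Gaussian measures $\beta_i$ with independent shapes of size $\eta$ such that $\angle_D(\phi_j,\tilde\phi_j)\to\pi/2$ in probability. The Euclidean angle is then bounded away from zero with probability tending to one.*

*Proof* With $w=e^{-2R^2/h}$ we have $wN\le D_{ii}\le N$, so $r_D\le1/w$. Moreover,
$$(m+1)(1-\lambda_{m+1})\le\operatorname{tr}M=\sum_iD_{ii}^{-1}\le1/w .$$
Thus $\gamma_m\to2/(1+\kappa)$ as $m\to\infty$, uniformly in $N>m$. Since $\kappa=e^{\eta/2h}$, the condition $\eta<\eta_*$ means that $2/(1+\kappa)>\lambda$. We can therefore fix $m$, independently of $N$, such that $\liminf\Delta_m>0$. Part (a) follows from (12) and (3). Part (b) is proved in Example 3. ∎

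We now turn to the sources themselves. Let $P_a$ be the operator (4) for the single source $S_a$, and let $\mu_a<1$ be its second largest eigenvalue. The requirement below that the $\mu_a$ be distinct is the population form of the gap assumption.

**Corollary 1** (Recovery of the sources) *Let $S_1,\dots,S_n$ be independent with mean zero and variance one, and let $\|S\|\le R$. Let the $\omega_i$ be independent copies of $S$. Let the shapes be independent of size $\eta$, and independent of the $\omega_i$. Suppose that*
$$h\ge3R^4,\qquad\eta<4e^{-R^2/h},$$
*and that $\mu_1>\dots>\mu_n$ after relabeling. Then there are strictly increasing functions $\psi_1,\dots,\psi_n$ such that, as $N\to\infty$,*
$$\angle\big(\tilde\phi_{a+1},(\psi_a(\omega_{i,a}))_{i=1}^N\big)\to0\quad\text{in probability},\qquad a=1,\dots,n .$$

For any $\eta<4$, the two inequalities hold once $h$ is large enough.

*Proof* Note that $1\le n\le R^2$. Consider the functions $f(x)=(s+tx)e^{x^2/2h}$, and let $S_a'$ be an independent copy of $S_a$. The numerator of the Rayleigh quotient of $P_a$ is
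$$\mathbb E\big[e^{S_aS_a'/h}(s+tS_a)(s+tS_a')\big]=\sum_{p\ge0}\frac{\big(\mathbb E[(s+tS_a)S_a^p]\big)^2}{p!\,h^p}\ge s^2+\frac{t^2}h .$$
The denominator is at most $e^{R^2/h}(s^2+t^2)$. By the min-max principle,
$$\mu_a\ge h^{-1}e^{-R^2/h}. \tag{15}$$

A classical monotonicity argument provides an increasing eigenfunction. We have $(P_af)'(x)=h^{-1}\operatorname{Cov}(Y,f(Y))$, where $Y$ has the law of $S_a$ reweighted by $e^{-(x-\cdot)^2/2h}$. Hence $P_a$ preserves nondecreasing functions. The bounded nondecreasing functions span a dense subspace, so one of them, $f$, has a nonzero projection $f_0$ onto the eigenspace of $\mu_a$. After subtracting a constant from $f$, we have $\mu_a^{-p}P_a^pf\to f_0$ in $L^2$. Thus $f_0$ is nondecreasing and nonconstant, and its version $\psi_a=\mu_a^{-1}P_af_0$ has a positive derivative.

By independence, $P=P_1\otimes\dots\otimes P_n$. So $1$ and the functions $\psi_a(x_a)$ are orthogonal eigenfunctions of $P$. Mercer's theorem and Jensen's inequality give
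$$\operatorname{tr}P=\mathbb E\,d(S)^{-1}\le\mathbb E\,e^{(\|S\|^2+n)/2h}\le1+\frac nh+\frac{R^4}{h^2}.$$
By (15), the eigenvalues other than $1,\mu_1,\dots,\mu_n$ have sum at most
$$\frac{2R^4}{h^2}\le\frac2{3h}<\frac{e^{-1/3}}h\le\mu_n .$$
Hence $\mu_a$ is the $(a+1)$-st eigenvalue of $P$, and it is simple.

By Section 2.1, almost surely $\lambda_{a+1}\to1-\mu_a$, $\liminf\delta_{a+1}>0$, and $\angle(\phi_{a+1},(\psi_a(\omega_{i,a}))_i)\to0$. The corresponding threshold satisfies
$$\eta_*=2h\log\frac{1+\mu_a}{1-\mu_a}\ge4h\mu_a>\eta .$$
It remains to apply Theorem 3(a) conditionally on the $\omega_i$. ∎

## 4 Examples

### 4.1 Arbitrary distortions

If only (1) is known, the right-hand side of (9) cannot be multiplied by any constant smaller than $1/2$.

*Example 2* Let the $\omega_i$ be the four points $(\pm a,\pm b)$ with $a>b>0$. Let $\mathcal E$ send them to the Dirac masses at the corresponding points $(\pm s,\pm s)$, where $s^2=(a^2+b^2)/2$. Then (1) holds with $\eta=2(a^2-b^2)$.

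The vectors $\phi_2$ and $\phi_3$ are proportional to the signs of the two coordinates, and
$$\lambda_2=\frac2{1+e^{2a^2/h}},\qquad\lambda_3=\frac2{1+e^{2b^2/h}}.$$
Both are eigenvectors of $L_{W_2}$ for the eigenvalue $\tilde\lambda_2=\tilde\lambda_3$. We may thus take $\tilde\phi_2=\phi_3$, so the left-hand side of (9) equals $1$.

Now fix $\kappa=e^{\eta/h}<2$ and let $b\to\infty$. Then $\lambda_3/\lambda_2\to\kappa$, and the right-hand side tends to $\kappa+1$. This is arbitrarily close to $2$ for small $\eta$.

### 4.2 Independent shapes

*Example 3* (Proof of Theorem 3(b)) Let the $\xi_i$ be independent fair signs. Put $\beta_i=A_\sharp\mathcal N(\omega_i,\sigma(\xi_i)^2I)$, where $\sigma(-1)=1$ and $\sigma(1)=1+\sqrt{\eta/n}$. By (6), $\zeta_{il}=\eta\,\mathbf 1_{\xi_i\ne\xi_l}$. With $\kappa=e^{\eta/2h}$ and $\tau=(\kappa-1)/(\kappa+1)$, we have $K_{il}=\frac{\kappa+1}2(1+\tau\xi_i\xi_l)$. For the vector $\xi=(\xi_i)_i$ this gives
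$$\tilde D_{ii}=\tfrac{\kappa+1}2D_{ii}\big(1+\tau\xi_i(M\xi)_i\big),\qquad(L_{W_2}\xi)_i=\xi_i-\frac{(M\xi)_i+\tau\xi_i}{1+\tau\xi_i(M\xi)_i}.$$

All limits below are in probability. Since $\sum_lM_{il}^2\le1/(wN)$, Hoeffding's inequality and a union bound give $\max_i|(M\xi)_i|\to0$. Consequently, uniformly in $i$,
$$\tilde D_{ii}/D_{ii}\to\tfrac{\kappa+1}2,\qquad(L_{W_2}\xi)_i-\gamma\xi_i\to0,\qquad\text{where }\gamma=\tfrac2{1+\kappa}. \tag{16}$$
The assumption $\eta>\eta_*$ means that $\gamma<\lambda$.

The estimate (14) does not require $\gamma_m>\lambda_j$, so $\rho_j(K)\to0$. By (7), (8) and $\|\cdot\|_*^2\le2\|\cdot\|_D^2$,
$$\|(L_{W_2}-\lambda_k)\phi_k\|_{\tilde D}\le2\rho_j(K)\to0\qquad(k\le j).$$
Also $\mathbb E\langle\xi,\phi_k\rangle_D^2\le N$, whereas $\|\xi\|_D^2\ge wN^2$. Thus the $j$ vectors $\phi_1,\dots,\phi_{j-1},\xi/\|\xi\|_D$ are asymptotically orthogonal approximate eigenvectors of $L_{W_2}$. The min-max principle on their span gives
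$$\tilde\lambda_j\le\max\{\lambda_{j-1},\gamma\}+o(1).$$
Hence $\lambda_j-\tilde\lambda_j$ stays bounded away from zero. By (20), the cosine between $\phi_j$ and $\tilde\phi_j$ for $\langle\cdot,\cdot\rangle_{\tilde D}$ tends to zero. By (16), the same holds for $\langle\cdot,\cdot\rangle_D$. The assertion about the Euclidean angle follows from (3). ∎

*Example 4* (The constant $4$ is optimal) In Example 3, take $\eta=4$ and let the source $S_1$ be a fair sign. Then
$$W_2^2(\beta_i,\beta_l)=\sum_{a=1}^n(\omega_{i,a}-\omega_{l,a})^2+(\xi_i-\xi_l)^2 .$$
Exchanging $(\omega_{i,1})_i$ with $(\xi_i)_i$ preserves both the distances and the joint law. Suppose that a procedure sees only the distances and returns $n$ vectors that recover the $n$ sources. By this symmetry, one of these vectors must also recover $\xi$. This is impossible, because $\xi$ is independent of all the sources.

*Remark 3* The experiment in [13, Remark 6] has $n=2$, $h=0.2$, and variances drawn from $[0.00003,0.3]$. For the underlying Gaussians, (6) gives $\eta<0.6$. The linear eigenfunction of a standard normal source has Laplacian eigenvalue $h/(1+h)=1/6$, for which $\eta_*=0.4\log11\approx0.96$. The recovery observed there is therefore consistent with our threshold. We do not claim that the constants in (12) certify it at $N=600$.

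## 5 Discussion

Spectral ICA in Wasserstein space does not require an almost isometric embedding. Below the threshold of Theorem 1(b), its error is controlled by a weak seminorm of the distortion. For independent shapes this seminorm vanishes as the sample grows, and the threshold is exact. When $\lambda_j$ and $\delta_j$ are of order $h$ and $r_D$ is bounded, the bound of [13] requires $\eta\ll h^2$ and Theorem 1(a) requires $\eta\ll h$, while $\eta_*$ is approximately $2h\log(1/h)$.

Theorems 1 and 2 hold for every configuration and kernel width, whereas Theorem 3 and Corollary 1 assume bounded sources. We have not treated unbounded shapes, repeated eigenvalues, or the critical case $\eta=\eta_*$.

## Appendix

We write $\|f\|_{\tilde*}^2=\tilde q_-(f)+\lambda_j\|f\|_{\tilde D}^2$. By (7), $\|f\|_*\le\|f\|_{\tilde*}$.

**Proposition 1** *Let $j\le m\le N-1$ and $\rho=\rho_m(K)<1$. Put $a_k=\lambda_k+\lambda_j$ and $\tilde a_k=\tilde\lambda_k+\lambda_j$. Then*
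$$\tilde a_k\le\frac{a_k}{1-\rho}\quad(k\le m),\qquad\tilde a_k\ge(1-\rho)^2\min\{a_k,\gamma_m+\lambda_j\}\quad(k\le m+1).$$

Step 1 of the proof is a relative form of Kahan's residual bound for a non-orthonormal basis, see [4]. Step 2 is the new part. The limiting value $2/(1+\kappa)$ of its constant is the spectral gap in Hopf's inequality for kernels with values in $[1,\kappa]$ [9].

*Proof* *Step 1: the subspace $V_m$.* Choose a $\tilde D$-orthonormal basis $\phi_1',\dots,\phi_m'$ of $V_m$ that diagonalizes the form $\|\cdot\|_{\tilde*}^2$, with values $a_1'\le\dots\le a_m'$. We claim that
$$(1-\rho)a_k\le a_k'\le a_k/(1-\rho). \tag{17}$$
Let $X_{pr}=\langle\phi_p',\phi_r\rangle_{\tilde D}$. By (7), $\|Xx\|\ge\|x\|$ for all $x\in\mathbb R^m$. By (8), $\mathcal R_K(\phi_p',\phi_r)=(a_p'-a_r)X_{pr}$. The definition of $\rho$ therefore shows that the matrix
$$F_{pr}=\frac{a_p'-a_r}{\sqrt{a_p'a_r}}\,X_{pr}$$
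has operator norm at most $\rho$.

Suppose that $a_k'>a_k$. Let $Y$ be the submatrix of $X$ with $p\ge k$ and $r\le k$. By counting dimensions, some nonzero $x$ supported on $\{1,\dots,k\}$ satisfies $(Xx)_p=0$ for all $p<k$. Hence $\|Y\|\ge1$. Lemma 3, applied to the corresponding submatrix of $F$, gives $\rho\ge1-a_k/a_k'$.

If $a_k'<a_k$, we use the submatrix with $p\le k$ and $r\ge k$. Some nonzero $x$ supported on $\{k,\dots,m\}$ satisfies $(Xx)_p=0$ for all $p>k$, and in the same way $\rho\ge1-a_k'/a_k$. This proves (17). Since $\tilde a_k\le a_k'$ by the min-max principle, the upper bound of the proposition follows.

*Step 2: the complement of $V_m$.* Let $U$ be the $\tilde D$-orthogonal complement of $V_m$. For $f\in U$ and $u\in V_m$ we have $Lu\in V_m$. By (2) and (8), the bilinear forms associated with $\tilde q_\pm$ therefore satisfy
$$\tilde q_-(f,u)=\mathcal R_K(f,u),\qquad\tilde q_+(f,u)=-\mathcal R_K(f,u). \tag{18}$$

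Given $f\in U$, decompose it with respect to the *unperturbed* inner product: $f=g+u$, where $u\in V_m$ and $g$ is $D$-orthogonal to $V_m$. Put
$$t=\frac{\lambda_{m+1}}{\kappa(2-\lambda_{m+1})}\le1,\qquad\text{so that}\qquad\gamma_m=\frac{2t}{1+t}\le1 .$$
Since $q_-(g)\ge\lambda_{m+1}\|g\|_D^2$, (2) and (7) give $q_-(g)\ge\kappa t\,q_+(g)\ge t\,\tilde q_+(g)$. Using $g=f-u$, (18) and $\tilde q_+(u)\ge q_+(u)$, we obtain
$$\begin{aligned}
\tilde q_-(f)&\ge q_-(f)=q_-(g)+q_-(u)\\
&\ge t\big(\tilde q_+(f-u)+q_-(u)\big)\\
&\ge t\big(\tilde q_+(f)+2\mathcal R_K(f,u)+2\|u\|_D^2\big).
\end{aligned}$$
Substituting $\tilde q_+(f)=2\|f\|_{\tilde D}^2-\tilde q_-(f)$ yields
$$\tilde q_-(f)\ge\gamma_m\big(\|f\|_{\tilde D}^2+\mathcal R_K(f,u)+\|u\|_D^2\big).$$
Because $\|u\|_*^2\le2\|u\|_D^2$,
$$\mathcal R_K(f,u)+\|u\|_D^2\ge-\sqrt2\rho\|f\|_{\tilde*}\|u\|_D+\|u\|_D^2\ge-\tfrac12\rho^2\|f\|_{\tilde*}^2 .$$
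It follows that
$$\|f\|_{\tilde*}^2\ge\frac{\gamma_m+\lambda_j}{1+\rho^2/2}\|f\|_{\tilde D}^2\ge(1-\rho)(\gamma_m+\lambda_j)\|f\|_{\tilde D}^2\qquad(f\in U). \tag{19}$$

*Step 3: the two parts together.* For $f\in U$ and any $u\in V_m$, (18) gives
$$\|u+f\|_{\tilde*}^2=\|u\|_{\tilde*}^2+2\mathcal R_K(f,u)+\|f\|_{\tilde*}^2\ge(1-\rho)\big(\|u\|_{\tilde*}^2+\|f\|_{\tilde*}^2\big).$$
The space $\operatorname{span}(\phi_k',\dots,\phi_m')\oplus U$ has codimension $k-1$. By (17) and (19), the quotient $\|\cdot\|_{\tilde*}^2/\|\cdot\|_{\tilde D}^2$ is at least $(1-\rho)^2\min\{a_k,\gamma_m+\lambda_j\}$ on this space. The min-max principle gives the lower bound. ∎

**Lemma 1** *If $G$ is symmetric, then $\rho_m(G)\le\sqrt{\lambda_m/\lambda_j}\,\max_{i,l}|G_{il}|$.*

*Proof* Assume that $|G_{il}|\le1$. Since $(Mu)_i-u_l=(u_i-u_l)-(Lu)_i$, symmetry gives
$$\mathcal R_G(f,u)=\tfrac12\sum_{i,l}G_{il}W_{il}(f_i-f_l)(u_i-u_l)-\sum_{i,l}G_{il}W_{il}f_i(Lu)_i .$$
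By the Cauchy–Schwarz inequality,
$$|\mathcal R_G(f,u)|\le\sqrt{q_-(f)q_-(u)}+\|f\|_D\|Lu\|_D\le\|f\|_*\big(q_-(u)+\lambda_j^{-1}\|Lu\|_D^2\big)^{1/2}.$$
For $u=\sum_{k\le m}x_k\phi_k$, the last bracket equals $\sum_kx_k^2\frac{\lambda_k}{\lambda_j}(\lambda_k+\lambda_j)$. This is at most $\frac{\lambda_m}{\lambda_j}\|u\|_*^2$. ∎

**Lemma 2** *Normalize $\tilde\phi_j$, extend it to a $\tilde D$-orthonormal eigenbasis $(\tilde\phi_k)$ of $L_{W_2}$, and write $\phi_j=\sum_kc_k\tilde\phi_k$. Then*
$$\sum_k\frac{(\tilde\lambda_k-\lambda_j)^2}{\tilde\lambda_k+\lambda_j}\,c_k^2\le2\lambda_j\,\rho_j(K)^2. \tag{20}$$
*If $|\tilde\lambda_k-\lambda_j|\ge g>0$ for all $k\ne j$, then $\sin\angle_D(\phi_j,\tilde\phi_j)\le(1+2\lambda_j/g)\,\rho_j(K)$.*

*Proof* Let $\Sigma$ be the sum in (20), and put $f=\sum_k\frac{\tilde\lambda_k-\lambda_j}{\tilde\lambda_k+\lambda_j}c_k\tilde\phi_k$. Then $\|f\|_{\tilde*}^2=\Sigma$. By (8),
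$$\Sigma=\mathcal R_K(f,\phi_j)\le\rho_j(K)\sqrt\Sigma\sqrt{2\lambda_j},$$
which is (20).

The function $x^2/(2\lambda_j+x)$ increases for $x>0$, and $\tilde\lambda_k+\lambda_j\le2\lambda_j+|\tilde\lambda_k-\lambda_j|$. Under the separation hypothesis, each coefficient in (20) with $k\ne j$ is thus at least $g^2/(2\lambda_j+g)$. By (7),
$$\sin^2\angle_D(\phi_j,\tilde\phi_j)\le\|\phi_j-c_j\tilde\phi_j\|_D^2\le\sum_{k\ne j}c_k^2\le\frac{2\lambda_j(2\lambda_j+g)}{g^2}\,\rho_j(K)^2 .$$
The second assertion follows. ∎

**Lemma 3** (cf. [12]) *Let $\Lambda,\Lambda'$ be positive diagonal matrices. Suppose that the diagonal entries of one are at most $s$, and those of the other are at least $t>s$. Then, in the operator norm,*
$$\|\Lambda'^{1/2}Y\Lambda^{-1/2}-\Lambda'^{-1/2}Y\Lambda^{1/2}\|\ge(1-s/t)\|Y\| .$$

*Proof* After transposing if necessary, we may assume that $\Lambda'$ has the larger entries. Put $Z=\Lambda'^{1/2}Y\Lambda^{-1/2}$. Then $\|Y\|\le\sqrt{s/t}\,\|Z\|\le\|Z\|$. The matrix on the left equals $Z-\Lambda'^{-1}Z\Lambda$, whose norm is at least $(1-s/t)\|Z\|$. ∎
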